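# A SHORT PROOF OF EXACT RECOVERY FOR NOISELESS HYPERSPECTRAL SUPER-RESOLUTION IN THE COUPLED TUCKER MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The coupled Tucker model allows a super-resolution image of known low multilinear ranks to be computed from noiseless hyperspectral and multispectral observations. Prévost, Chainais and Boyer gave rank conditions under which their SVD-based algorithm is exact, and conditions under which the image is not unique. The existing analysis goes through the spectrum of a Kronecker-structured normal matrix. In this paper, we prove their theorem without this matrix. If each degradation operator is injective on the corresponding factor space, a dimension count identifies the image pixel by pixel, and exactness of the algorithm follows. The converse is obtained by adding one rank-one tensor. In the same noiseless setting, we also derive the generic recovery theorem, as well as necessary and sufficient conditions for uniqueness and for exactness of the algorithm.

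## 1. INTRODUCTION

A hyperspectral image (HSI) has many spectral bands but few pixels, whereas a multispectral image (MSI) has many pixels but few bands. Hyperspectral super-resolution (HSR) [1] combines two such views of a scene into a super-resolution image (SRI) that is finely resolved in all three dimensions.

The problem was initially treated with matrix models, see, e.g., [2]. Tensor models with recovery guarantees were introduced in [3, 4], and several decompositions have been studied since, see [5, 6, 7]. For the Tucker decomposition, Prévost, Usevich, Comon and Brie [5] showed that the SRI can be unique although its factors are not. Prévost, Chainais and Boyer [8] then proposed an algorithm that estimates each factor from both observations. Their main result, [8, Theorem 3.1], gives rank conditions for this algorithm to be exact without noise, together with a converse.

However, the available proofs are indirect. The analysis of [5] writes normal equations for the core tensor and computes the spectrum of their matrix, and [8] reuses this computation for its converse.

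In this paper, we give a complete proof of [8, Theorem 3.1] whose only tool is that multiplying a matrix on the left cannot enlarge its row space. We prove uniqueness first, by comparing two candidate images at each pixel. Exactness of the algorithm then follows without solving its least-squares problem. Non-uniqueness is shown by an explicit line of solutions. One of the two sets of hypotheses in [8] turns out to be redundant. The same tool also settles, still for noiseless data and known ranks, the cases that lie between the theorem and its converse.

Section 2 recalls the model and the algorithm, and presents our approach. Section 3 proves the deterministic and generic recovery theorems. Section 4 shows which conditions are necessary.

**Notation.** We keep the conventions of [8]. The symbols $\boxtimes$, $\circ$ and $\dagger$ stand for the Kronecker product, the outer product and the pseudoinverse, and $\operatorname{span}\mathbf A$ is the column space of $\mathbf A$. The tensor $\mathcal T\bullet_n\mathbf A$ is obtained by applying $\mathbf A$ to every mode-$n$ fiber of $\mathcal T$, and $[\![\mathcal T;\mathbf A,\mathbf B,\mathbf C]\!]=\mathcal T\bullet_1\mathbf A\bullet_2\mathbf B\bullet_3\mathbf C$. The unfolding $\mathbf T^{(n)}$ has the mode-$n$ fibers as its rows. We write $S_n(\mathcal T)$ for their span, that is, the row space of $\mathbf T^{(n)}$. The dimensions of these three *fiber spaces* are the multilinear ranks of $\mathcal T$. Finally, $\mathrm{tSVD}_R(\mathbf X)$ consists of $R$ leading right singular vectors of $\mathbf X$. If $\operatorname{rank}\mathbf X=R$, its columns are a basis of the row space of $\mathbf X$.

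## 2. THE COUPLED TUCKER MODEL

### 2.1. Observations and algorithm

The SRI $\mathcal Y\in\mathbb R^{I\times J\times K}$ is observed without noise as

$$\mathcal Y_H=\mathcal Y\bullet_1\mathbf P_1\bullet_2\mathbf P_2,\qquad \mathcal Y_M=\mathcal Y\bullet_3\mathbf P_3. \tag{1}$$

The matrices $\mathbf P_1\in\mathbb R^{I_H\times I}$, $\mathbf P_2\in\mathbb R^{J_H\times J}$ and $\mathbf P_3\in\mathbb R^{K_M\times K}$ are known, with $I_H<I$, $J_H<J$ and $K_M<K$. We call a tensor $\mathcal X$ *consistent* if $\mathcal X\bullet_1\mathbf P_1\bullet_2\mathbf P_2=\mathcal Y_H$ and $\mathcal X\bullet_3\mathbf P_3=\mathcal Y_M$.

Let $\boldsymbol R=(R_1,R_2,R_3)$ be positive integers, and let

$$\mathcal Y=[\![\mathcal G;\mathbf U,\mathbf V,\mathbf W]\!], \tag{2}$$

with $\mathcal G\in\mathbb R^{R_1\times R_2\times R_3}$, $\mathbf U\in\mathbb R^{I\times R_1}$, $\mathbf V\in\mathbb R^{J\times R_2}$ and $\mathbf W\in\mathbb R^{K\times R_3}$. Then

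$$\mathcal Y_H=[\![\mathcal G;\mathbf P_1\mathbf U,\mathbf P_2\mathbf V,\mathbf W]\!],\qquad \mathcal Y_M=[\![\mathcal G;\mathbf U,\mathbf V,\mathbf P_3\mathbf W]\!]. \tag{3}$$

The method of [8] is the following, for a fixed weight $\lambda>0$.

**Algorithm 1** ([8]). *Input:* $\mathcal Y_H$, $\mathcal Y_M$, $\boldsymbol R$.

1. For $n=1,2,3$, compute $\mathrm{tSVD}_{R_n}(\mathbf Y_M^{(n)})$ and $\mathrm{tSVD}_{R_n}(\mathbf Y_H^{(n)})$. Call the results $\mathbf U_M,\mathbf V_M,\mathbf W_M$ and $\mathbf U_H,\mathbf V_H,\mathbf W_H$.
2. Set
$$\widehat{\mathbf U}=\mathbf U_M(\mathbf P_1\mathbf U_M)^\dagger\mathbf U_H,\quad \widehat{\mathbf V}=\mathbf V_M(\mathbf P_2\mathbf V_M)^\dagger\mathbf V_H,\quad \widehat{\mathbf W}=\mathbf W_H(\mathbf P_3\mathbf W_H)^\dagger\mathbf W_M.$$
3. Take a minimizer $\widehat{\mathcal G}$ of
$$f(\mathcal H)=\|\mathcal Y_H-[\![\mathcal H;\mathbf P_1\widehat{\mathbf U},\mathbf P_2\widehat{\mathbf V},\widehat{\mathbf W}]\!]\|_F^2+\lambda\|\mathcal Y_M-[\![\mathcal H;\widehat{\mathbf U},\widehat{\mathbf V},\mathbf P_3\widehat{\mathbf W}]\!]\|_F^2.$$
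4. Return $\widehat{\mathcal Y}=[\![\widehat{\mathcal G};\widehat{\mathbf U},\widehat{\mathbf V},\widehat{\mathbf W}]\!]$.

The formula of step 2 comes from [4], where it is used in the spectral mode. Variants of it appear in [5, 6].

### 2.2. Earlier proofs and their limitations

The closest complete argument is that of [5, Theorem V.1]. It takes orthonormal factors, vectorizes the least-squares problem for the core, and writes the normal matrix as a Kronecker sum. The eigenvalues of this sum are obtained from [9, Theorem 13.16]. Uniqueness follows by inverting the matrix and checking that the result does not depend on the bases. Non-uniqueness follows from its singularity.

The converse in [8] repeats this spectral argument. For the direct part, [8] notes that the HSI keeps the multilinear ranks of the SRI, and gives the identity $\mathcal Y=\mathcal Y_H\bullet_1\mathbf U(\mathbf P_1\mathbf U)^\dagger\bullet_2\mathbf V(\mathbf P_2\mathbf V)^\dagger$. The least-squares step and the exclusion of other consistent tensors are left implicit. The computation of [5] does not cover that step verbatim, because the factors from step 2 need not be orthonormal.

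### 2.3. Proposed approach

We work with fiber spaces instead of core tensors. The underlying principle is classical: a subspace of a fiber space that has the same dimension is the whole space. It is used in [5] to find the factors, and it is behind exact CUR decompositions [10] and tensor recovery from multi-way projections [11]. Here we apply it directly to a competing image, which removes the need for normal equations. We need one lemma.

**Lemma 2.1.** *Let $\mathcal T=[\![\mathcal H;\mathbf A,\mathbf B,\mathbf C]\!]$. Then $S_1(\mathcal T)\subseteq\mathbf A\,S_1(\mathcal H)$, with equality if $\mathbf B$ and $\mathbf C$ have full column rank. The same holds in the other two modes.*

*Proof.* We have $\mathbf T^{(1)}=(\mathbf C\boxtimes\mathbf B)\,\mathbf H^{(1)}\mathbf A^{\mathsf T}$, and $\mathbf H^{(1)}\mathbf A^{\mathsf T}$ has row space $\mathbf A\,S_1(\mathcal H)$. Left multiplication cannot enlarge a row space. If $\mathbf B$ and $\mathbf C$ have full column rank, it is undone by $\mathbf C^\dagger\boxtimes\mathbf B^\dagger$, so the row space is unchanged. □

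## 3. RECOVERABILITY

### 3.1. Deterministic recovery

The conditions (11), (12) and (13) of [8] are, respectively,

$$\operatorname{rank}\mathbf Y_M^{(1)}=R_1,\quad \operatorname{rank}\mathbf Y_M^{(2)}=R_2,\quad \operatorname{rank}\mathbf Y_H^{(3)}=R_3; \tag{4}$$

$$\operatorname{rank}(\mathbf P_1\mathbf U)=R_1,\quad \operatorname{rank}(\mathbf P_2\mathbf V)=R_2,\quad \operatorname{rank}(\mathbf P_3\mathbf W)=R_3; \tag{5}$$

$$\operatorname{rank}(\mathbf P_1\mathbf U)\operatorname{rank}(\mathbf P_2\mathbf V)<R_1R_2\quad\text{and}\quad\operatorname{rank}(\mathbf P_3\mathbf W)<R_3. \tag{6}$$

In (6), we have corrected the misprint $\mathbf P_2\mathbf U$ of [8] to $\mathbf P_2\mathbf V$.

**Theorem 3.1.** *Let $\mathcal Y$ in (2) have multilinear ranks $\boldsymbol R$, let $\mathbf U,\mathbf V,\mathbf W$ have full column rank, and let the observations be given by (1).*

1. *If (5) holds, then so does (4), and $\mathcal Y$ is the only consistent tensor whose third unfolding has rank at most $R_3$. In particular, it is the only one with multilinear ranks $\boldsymbol R$. Moreover, Algorithm 1 returns $\mathcal Y$.*
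2. *If (6) holds, there are infinitely many consistent tensors $[\![\widehat{\mathcal G};\mathbf U,\mathbf V,\mathbf W]\!]$ with multilinear ranks $\boldsymbol R$, and they can be arbitrarily far from $\mathcal Y$.*

This contains [8, Theorem 3.1], whose direct part assumes both (4) and (5).

*Proof.* By Lemma 2.1, $R_n=\dim S_n(\mathcal Y)\le\dim S_n(\mathcal G)$, so $S_n(\mathcal G)=\mathbb R^{R_n}$ for each $n$.

*Part 1.* Under (5), all the factors in (3) have full column rank. Lemma 2.1 therefore gives:

$$\text{the fiber spaces of }\mathcal Y,\ \mathcal Y_H,\ \mathcal Y_M\text{ are the column spaces of their factors in (2), (3).} \tag{7}$$

In particular, (4) holds.

*Uniqueness.* Let $\mathcal X$ be consistent, with $\dim S_3(\mathcal X)\le R_3$. Since $\mathcal Y_H=[\![\mathcal X;\mathbf P_1,\mathbf P_2,\mathbf I]\!]$, we have

$$\operatorname{span}\mathbf W=S_3(\mathcal Y_H)\subseteq S_3(\mathcal X),$$

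and equality holds by dimension. At each pixel, the spectra (mode-3 fibers) of $\mathcal X$ and $\mathcal Y$ thus both lie in $\operatorname{span}\mathbf W$. They have the same image under $\mathbf P_3$, namely the spectrum of $\mathcal Y_M$. As $\mathbf P_3$ is injective on $\operatorname{span}\mathbf W$, they coincide. Hence $\mathcal X=\mathcal Y$.

*The algorithm.* By (7), $\mathbf U_M$ is a basis of $\operatorname{span}\mathbf U$, and both $\mathbf U_H$ and $\mathbf P_1\mathbf U_M$ are bases of $\operatorname{span}(\mathbf P_1\mathbf U)$. So $\mathbf U_H=\mathbf P_1\mathbf U_M\mathbf Q$ with $\mathbf Q$ invertible, and $\widehat{\mathbf U}=\mathbf U_M\mathbf Q$ is a basis of $\operatorname{span}\mathbf U$. Likewise, $\widehat{\mathbf V}$ and $\widehat{\mathbf W}$ are bases of $\operatorname{span}\mathbf V$ and $\operatorname{span}\mathbf W$. Therefore $\mathcal Y=[\![\mathcal H;\widehat{\mathbf U},\widehat{\mathbf V},\widehat{\mathbf W}]\!]$ for some $\mathcal H$, and the minimum of $f$ is zero. The output $\widehat{\mathcal Y}$ is then consistent, with $S_3(\widehat{\mathcal Y})\subseteq\operatorname{span}\widehat{\mathbf W}$. By uniqueness, $\widehat{\mathcal Y}=\mathcal Y$.

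*Part 2.* By (6), there are nonzero vectors $\mathbf a,\mathbf b,\mathbf c$ such that $\mathbf P_3\mathbf W\mathbf c=\mathbf 0$ and at least one of $\mathbf P_1\mathbf U\mathbf a$, $\mathbf P_2\mathbf V\mathbf b$ is zero. Both degradations annihilate the nonzero tensor $\mathbf U\mathbf a\circ\mathbf V\mathbf b\circ\mathbf W\mathbf c$. Hence

$$\mathcal Y+t\,\mathbf U\mathbf a\circ\mathbf V\mathbf b\circ\mathbf W\mathbf c=[\![\mathcal G+t\,\mathbf a\circ\mathbf b\circ\mathbf c;\ \mathbf U,\mathbf V,\mathbf W]\!]$$

is consistent for every $t\in\mathbb R$. Its multilinear ranks are at most $\boldsymbol R$. They equal $\boldsymbol R$ for all but finitely many $t$, since a minor of an unfolding that is nonzero at $t=0$ is a nonzero polynomial in $t$. □

### 3.2. Generic recovery

We now deduce [8, Theorem 3.2]. That statement leaves two points implicit, which we spell out as in [5, Theorem V.4]. Uniqueness refers to tensors of bounded multilinear ranks, and the core must be nondegenerate, for instance random.

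**Theorem 3.2.** *Let $\mathbf P_1,\mathbf P_2,\mathbf P_3$ be fixed and of full row rank. Suppose that $R_1\le I_H$, $R_2\le J_H$, $R_3\le K_M$, and*

$$R_1\le R_2R_3,\qquad R_2\le R_1R_3,\qquad R_3\le R_1R_2.$$

*In (2), let each of $\mathbf U,\mathbf V,\mathbf W$ have an absolutely continuous distribution. Let $\mathcal G$ either have such a distribution, or be fixed with multilinear ranks $\boldsymbol R$. Then, with probability 1, $\mathcal Y$ is the only consistent tensor with multilinear ranks at most $\boldsymbol R$, and Algorithm 1 returns it from the observations (1).*

*Proof.* Each of the matrices $\mathbf P_1\mathbf U$, $\mathbf P_2\mathbf V$, $\mathbf P_3\mathbf W$, $\mathbf G^{(1)}$, $\mathbf G^{(2)}$, $\mathbf G^{(3)}$ has at least as many rows as columns. Each is the image of $\mathbf U$, $\mathbf V$, $\mathbf W$ or $\mathcal G$ under a surjective linear map, so its top maximal minor is a nonzero polynomial in that variable. The zero set of such a polynomial has Lebesgue measure zero. Thus all six matrices have full column rank with probability 1; for a fixed core, the last three do by assumption.

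On this event, (5) holds and $\mathbf U,\mathbf V,\mathbf W$ have full column rank. By Lemma 2.1, $\mathcal Y$ has multilinear ranks $\boldsymbol R$, so Theorem 3.1 applies. □

## 4. NECESSITY OF THE CONDITIONS

Conditions (5) and (6) can fail simultaneously, and Theorem 3.1 is then silent. The next result, which is not needed above, covers these cases. Sufficiency in its second part is due to [5, Theorem V.1], as is the need to exclude (6). We are not aware of an earlier proof that (4) is necessary for uniqueness, or that (5) is necessary for Algorithm 1.

**Theorem 4.1.** *Let $\mathcal Y$ in (2) have multilinear ranks $\boldsymbol R$, let $\mathbf U,\mathbf V,\mathbf W$ have full column rank, and let the observations be given by (1).*

1. *Algorithm 1, run with the ranks $\boldsymbol R$, returns $\mathcal Y$ if and only if (5) holds.*
2. *$\mathcal Y$ is the only consistent tensor with multilinear ranks at most $\boldsymbol R$ if and only if (4) holds and (6) fails. Otherwise, there are infinitely many consistent tensors with multilinear ranks exactly $\boldsymbol R$.*

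*Proof.* As before, the fiber spaces of $\mathcal Y$ are $\operatorname{span}\mathbf U$, $\operatorname{span}\mathbf V$ and $\operatorname{span}\mathbf W$.

*Part 1.* Sufficiency is in Theorem 3.1. If the output is $\mathcal Y$, then

$$\operatorname{span}\mathbf U=S_1(\mathcal Y)\subseteq\operatorname{span}\widehat{\mathbf U}\subseteq\operatorname{span}\mathbf U_M,$$

and these spaces coincide because $\mathbf U_M$ has $R_1$ columns. Hence $R_1=\operatorname{rank}\widehat{\mathbf U}\le\operatorname{rank}(\mathbf P_1\mathbf U_M)=\operatorname{rank}(\mathbf P_1\mathbf U)$. The other modes are treated in the same way.

*Part 2, sufficiency.* Let $\mathcal X$ be consistent, with multilinear ranks at most $\boldsymbol R$. By Lemma 2.1, $S_1(\mathcal Y_M)$ is contained in both $S_1(\mathcal X)$ and $S_1(\mathcal Y)$. By (4) it has dimension $R_1$, so the three spaces coincide. The same argument applies in mode 2, and in mode 3 with $\mathcal Y_H$. The fibers of $\mathcal D=\mathcal X-\mathcal Y$ therefore lie in $\operatorname{span}\mathbf U$, $\operatorname{span}\mathbf V$ and $\operatorname{span}\mathbf W$, according to their mode.

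If $\mathbf P_3$ is injective on $\operatorname{span}\mathbf W$, then $\mathcal D\bullet_3\mathbf P_3=0$ gives $\mathcal D=0$. If not, then since (6) fails, $\mathbf P_1$ and $\mathbf P_2$ are injective on $\operatorname{span}\mathbf U$ and $\operatorname{span}\mathbf V$. The mode-2 fibers of $\mathcal D\bullet_1\mathbf P_1$ lie in $\operatorname{span}\mathbf V$ and are annihilated by $\mathbf P_2$. So $\mathcal D\bullet_1\mathbf P_1=0$, and again $\mathcal D=0$.

*Part 2, necessity.* If (6) holds, use Theorem 3.1. Suppose that (4) fails, say in mode 1, so that $S_1(\mathcal Y_M)\subsetneq S_1(\mathcal Y)$. Choose a nonzero $\mathbf u\in S_1(\mathcal Y)$ orthogonal to $S_1(\mathcal Y_M)$. Since $I_H<I$, we can also choose a nonzero $\mathbf z\in\ker\mathbf P_1$. Set

$$\mathbf M_t=\mathbf I+t\,\mathbf z\mathbf u^{\mathsf T},\qquad \mathcal X_t=\mathcal Y\bullet_1\mathbf M_t.$$

We have $\mathbf P_1\mathbf M_t=\mathbf P_1$ and $\mathcal Y_M\bullet_1\mathbf M_t=\mathcal Y_M$, so $\mathcal X_t$ is consistent. The $\mathcal X_t$ are distinct, because $\mathbf u$ is not orthogonal to all mode-1 fibers of $\mathcal Y$. For all but at most one $t$, the matrix $\mathbf M_t$ is invertible, and $\mathcal X_t$ then has multilinear ranks $\boldsymbol R$. Mode 2 is identical, and in mode 3 the roles of $\mathcal Y_M$ and $\mathcal Y_H$ are exchanged. □

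## 5. CONCLUSION

We proved the noiseless recovery theorem of [8] and its converse using only inclusions between fiber spaces and a rank-one perturbation. Normal equations, orthonormal factors and eigenvalues of Kronecker sums are not needed. The same approach gave the generic theorem, and exact criteria for uniqueness of the SRI and for success of the algorithm when the multilinear ranks are known. Noisy observations and misspecified ranks are not covered by these results.

## 6. REFERENCES

[1] N. Yokoya, C. Grohnfeldt, and J. Chanussot, "Hyperspectral and multispectral data fusion: A comparative review of the recent literature," *IEEE Geosci. Remote Sens. Mag.*, vol. 5, no. 2, pp. 29–56, 2017.

[2] N. Yokoya, T. Yairi, and A. Iwasaki, "Coupled nonnegative matrix factorization unmixing for hyperspectral and multispectral data fusion," *IEEE Trans. Geosci. Remote Sens.*, vol. 50, no. 2, pp. 528–537, 2012.

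[3] C. I. Kanatsoulis, X. Fu, N. D. Sidiropoulos, and W.-K. Ma, "Hyperspectral super-resolution: A coupled tensor factorization approach," *IEEE Trans. Signal Process.*, vol. 66, no. 24, pp. 6503–6517, 2018.

[4] C. I. Kanatsoulis, X. Fu, N. D. Sidiropoulos, and W.-K. Ma, "Hyperspectral super-resolution: Combining low rank tensor and matrix structure," in *Proc. IEEE ICIP*, 2018, pp. 3318–3322.

[5] C. Prévost, K. Usevich, P. Comon, and D. Brie, "Hyperspectral super-resolution with coupled Tucker approximation: Recoverability and SVD-based algorithms," *IEEE Trans. Signal Process.*, vol. 68, pp. 931–946, 2020. Theorem numbers refer to arXiv:1811.11091.

[6] R. A. Borsoi, C. Prévost, K. Usevich, D. Brie, J. C. M. Bermudez, and C. Richard, "Coupled tensor decomposition for hyperspectral and multispectral image fusion with inter-image variability," *IEEE J. Sel. Topics Signal Process.*, 2021. arXiv:2006.16968.

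[7] M. Ding and X. Fu, "Rethinking coupled tensor analysis for hyperspectral super-resolution: Recoverable modeling under endmember variability," arXiv:2512.19489, 2025.

[8] C. Prévost, P. Chainais, and R. Boyer, "Improved hyperspectral super-resolution based on coupled Tucker approximation," manuscript. See also "Fast fusion of hyperspectral and multispectral images: A Tucker approximation approach," HAL hal-03617759.

[9] A. J. Laub, *Matrix Analysis for Scientists and Engineers*, SIAM, Philadelphia, 2004.

[10] K. Hamm and L. Huang, "Perspectives on CUR decompositions," arXiv:1907.12668, 2019.

[11] C. F. Caiafa and A. Cichocki, "Stable, robust and super fast reconstruction of tensors using multi-way projections," arXiv:1406.3295, 2014.
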